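# The Optimal Depth of Recursive Exponential Weighting for Online Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive exponential weighting lowers the regret bound for online non-convex optimization from $O(\sqrt{T\log T})$ to $O(\sqrt T)$ by stacking $\Theta(\log T)$ layers of exponential weights on nested cubes. We determine how many layers are needed. For Lipschitz costs on an $n$-dimensional cube, the best regret with $k$ layers is $\Theta\big(\sqrt{nT\log^{(k)}(T/n)}\big)$, where $\log^{(k)}$ is the $k$-fold logarithm and the constants are absolute. Hence $\log^*(T/n)-O(1)$ layers are necessary and sufficient for the minimax rate. The lower bound allows arbitrary priors and data-dependent learning rates. It also allows any weighting rule that respects the order of the cumulative costs. For arbitrary algorithms on a grid, we determine the trade-off between the regret and the factor by which this order is violated.

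## 1 Introduction

In Online Convex Optimization [1], a player repeatedly picks a point of a bounded set in $\mathbb R^n$ and then pays a convex cost chosen by an adversary. Over $T$ rounds, the optimal regret against the best fixed point has order $\sqrt T$. A randomized player can still achieve sublinear regret when the costs are only Lipschitz. This is the online non-convex optimization problem.

Maillard and Munos [2] and Krichene et al. [3] applied exponential weighting to this problem and obtained $O(\sqrt{T\log T})$ regret. Yang, Tan and Wong [4] removed the logarithm with Recursive Exponential Weighting (REW), which descends through $\Theta(\log T)$ layers of dyadic cubes and runs exponential weighting in each. REW is a form of chaining, a technique used in online learning in [5, 6] and in the closely related hierarchical algorithm of Cesa-Bianchi et al. [7]. A different route is to follow a perturbed leader [8]. Suggala and Netrapalli [9] proved that this also gives $O(\sqrt T)$, and Charikar et al. [10] made it adapt to curvature.

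These results settle the rate, but they do not show what the recursion contributes. A better prior, an adaptive learning rate or a different weighting function might make a single layer optimal. Lower bounds for families of weighting algorithms are known for finitely many unrelated experts, notably from Gravin, Peres and Sivan [11]. In that setting exponential weighting already has the optimal order. For Lipschitz costs, we know of no lower bound that separates these families from the minimax rate, and no result relating regret to depth.

This paper proves that the optimal regret with $k$ layers of cubes is
$$\Theta\Big(\sqrt{nT\log^{(k)}(T/n)}\Big).$$
In fixed dimension, one layer gives $\sqrt{T\log T}$, two give $\sqrt{T\log\log T}$, and $\log^*T$ give $\sqrt T$. The upper bound (Theorem 3.2) follows the layer-by-layer analysis of [4, 7], with rapidly growing branching numbers.

The main contribution is the matching lower bound (Theorem 4.4). Its case $k=1$ already shows that no prior and no rule for computing the learning rate from past costs can remove the logarithm in [2, 3]. We then identify the obstruction (Theorem 5.2). Every algorithm on a grid with regret $O(\sqrt{nT})$ must sometimes prefer a point with strictly larger cumulative cost, by a factor $(T/n)^{\Omega(n)}$ when $T/n$ is large.

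## 2 Problem Setting of Layered Online Non-Convex Optimization

Let $\mathcal K=[0,1]^n$ and $T\ge n$. We use the maximum norm $\|\cdot\|$, whose closed balls $B(x,r)$ are cubes. The costs $f_t:\mathcal K\to[-1,1]$ are 1-Lipschitz, and $F_t=f_1+\dots+f_t$. In round $t$, the player draws $x_t$ from a distribution determined by $T$ and $f_1,\dots,f_{t-1}$, and then sees $f_t$. The regret is
$$\mathsf{regret}_T=\sup_{f_1,\dots,f_T}\Big\{\sum_{t=1}^T\mathbb E f_t(x_t)-\min_{x\in\mathcal K}F_T(x)\Big\}.$$
For side length $D$ and Lipschitz constant $L$, all bounds are multiplied by $DL$. Under the Euclidean Lipschitz condition of [4], our lower bounds hold unchanged and our upper bounds gain a factor $\sqrt n$.

We write the iterated logarithms as
$$\lambda_0=T/n,\qquad \lambda_{j+1}=\max\{1,\ln\lambda_j\}.$$
Thus $\log^{(k)}(T/n)$ means $\lambda_k$, and $\log^*(T/n)$ is the least $k\ge1$ with $\lambda_k=1$.

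A **$k$-layer algorithm** is a finite rooted tree of depth at most $k$ whose nodes are closed axis-parallel cubes. The root is $\mathcal K$. The children of a node cover it and have disjoint interiors, and their number and sizes are arbitrary. Each leaf carries a fixed distribution on its cube, such as a representative point. In round $t$, each internal node has a distribution $p_t$ on its children, determined by the past costs. The player follows these distributions from the root to a leaf and samples $x_t$ there.

Let $c_t(u)$ be the expected value of $f_t$ when the descent starts at node $u$, and let $C_t(u)=\sum_{s\le t}c_s(u)$. We consider two kinds of internal node.

- A node is **exponential** if $p_t(u)\propto\pi(u)\exp(-\eta_tC_{t-1}(u))$. Here $\pi$ is any fixed prior on its children, and $\eta_t\in[0,\infty)$ is any function of the past costs.
- A node has **inversion ratio at most $\Lambda\ge1$** if, for every history and all children $u,u'$,
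$$C_{t-1}(u)>C_{t-1}(u')\quad\Longrightarrow\quad \frac{p_t(u)}{\operatorname{vol}(u)}\le\Lambda\,\frac{p_t(u')}{\operatorname{vol}(u')}.$$
It is **order-preserving** if this holds with $\Lambda=1$.

The nodes of REW are both exponential and order-preserving, since the normalization in [4] only shifts and rescales the costs of siblings together. On children of equal size, order-preserving rules also include AdaHedge [13], NormalHedge [14], Hedge with a random learning rate, the perturbed leader with i.i.d. continuous noise, and the regularized leader with any permutation-invariant regularizer.

For lower bounds we use adversaries that toss coins and inspect the distributions $p_t$. Since $p_t$ is a function of the past costs, such an adversary produces a random cost sequence, and its average regret is at most $\mathsf{regret}_T$.

One standard example will be needed. Give each coordinate $i$ a block of $q=\lfloor T/n\rfloor$ rounds with costs $\xi_t(x_i-\frac12)$, where the $\xi_t$ are independent uniform signs. Khintchine's inequality $\mathbb E|\xi_1+\dots+\xi_q|\ge\sqrt{q/2}$ shows that every algorithm has
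$$\mathsf{regret}_T\ge\tfrac14\sqrt{nT}.\tag{1}$$
Here and below, unused rounds have cost zero.

## 3 Recursive Exponential Weighting with Few Layers

### 3.1 Set Partition and the Online Algorithm

Fix $k\ge1$. Put $\ell_0=1$ and
$$b_j=\big\lceil2\sqrt{\lambda_{k-j}}\,\big\rceil,\qquad \ell_j=\ell_{j-1}/b_j,\qquad j=1,\dots,k.$$
Each node at depth $j-1$ is divided into $b_j^n$ equal cubes of side $\ell_j$. It selects a child $u$ with probability proportional to
$$\exp\big(-\eta^{(j)}C_{t-1}(u)\big),\qquad \eta^{(j)}=\frac1{\ell_{j-1}}\sqrt{\frac{8n\ln b_j}{T}}.$$
Each leaf plays its center. For example, $T/n=3600$ gives $\lambda_3=1$, and the three layers have $(b_1,b_2,b_3)=(3,6,120)$.

### 3.2 Regret Analysis

**Lemma 3.1.** *This algorithm satisfies $\mathsf{regret}_T\le\sqrt{nT}\sum_{j=0}^k\ell_j\sqrt{\lambda_{k-j}}$.*

**Proof.** We use the following classical bound [12, Theorem 2.2]. Suppose that in each round the costs of $N$ experts lie in an interval of length $\ell$. Then exponential weighting with the uniform prior and rate $\ell^{-1}\sqrt{8\ln N/T}$ has regret at most $\ell\sqrt{(T/2)\ln N}$.

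Since $b_j\le3\sqrt{\lambda_{k-j}}$, we have $\ln b_j\le2\lambda_{k-j+1}$. The children of a node $v$ at depth $j-1$ have costs in an interval of length $\ell_{j-1}$. So each child $u$ satisfies
$$C_T(v)-C_T(u)\le\ell_{j-1}\sqrt{nT\lambda_{k-j+1}}.$$
Sum this along a path to a leaf containing a minimizer of $F_T$. The cumulative cost of that leaf exceeds $\min F_T$ by at most $\ell_kT=\ell_k\sqrt{nT\lambda_0}$. ∎

Every $b_i$ is at least 2, and $b_j\ge2\sqrt{\lambda_{k-j}}$. Hence $\ell_j\sqrt{\lambda_{k-j}}\le2^{-j}$ for $j\ge1$, which gives the following theorem.

**Theorem 3.2.** *For every $k\ge1$, there is a $k$-layer algorithm whose internal nodes are both exponential and order-preserving, and for which*
$$\mathsf{regret}_T\le\big(1+\sqrt{\lambda_k}\,\big)\sqrt{nT}.$$
*In particular, $\log^*(T/n)$ layers give regret at most $2\sqrt{nT}$.*

The same proof applies to any compact subset of the cube. One discards the cubes that miss the subset and chooses the representatives inside it, as in [4].

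## 4 Regret Lower Bound for Layered Algorithms

We show that a node of side $\ell$ whose children are all smaller by a factor $b$ causes regret of order $\ell\sqrt{nT\ln b}$. This holds whatever the other nodes do.

### 4.1 Reduction to a Single Node

Fix a node $v$ of side $\ell$. Rescale lengths and costs by $1/\ell$ so that $v=[0,1]^n$. We define costs on all of $\mathbb R^n$ and multiply the resulting regret by $\ell$.

A descent that avoids $v$ ends outside the interior of $v$. Therefore
$$f_t\le0\ \text{ and }\ f_t=0\text{ outside }(0,1)^n\quad\Longrightarrow\quad\mathbb E f_t(x_t)\ge c_t(v).\tag{2}$$
Indeed, $\mathbb Ef_t(x_t)$ then equals $c_t(v)\le0$ times the probability of reaching $v$. Our only other costs are a fresh random sign times a function determined by the past. On average, these cost every player zero.

**Lemma 4.1.** *If a leaf has side $\ell$, then $\mathsf{regret}_T\ge\ell T/8$.*

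**Proof.** The rescaled leaf contains two disjoint open balls of radius $1/4$. One of them, with center $z$, has mass at most $1/2$ under the leaf's distribution. Use the cost $-(\frac14-\|x-z\|)_+$ in every round. By (2), the player pays at least $-1/8$ per round, while $z$ pays $-1/4$. ∎

### 4.2 Nodes with a Bounded Inversion Ratio

An order-preserving node cannot put much probability on a small set that trails a large one. The adversary can therefore let the small set catch up without returning much to the player. This restores a tie, and the random-sign argument behind (1) can be repeated on smaller sets. Repeating that argument in blocks is classical (see [15]). The catch-up step makes the repetition possible with Lipschitz costs.

**Lemma 4.2.** *Let $v$ have side $\ell$ and inversion ratio at most $\Lambda$. Suppose its children have side at most $\ell/b$, where $b\le\lambda_0^{1/4}$. Put $\kappa=25\Lambda^{1/n}$. If $m\ge1$ is an integer with $8\kappa^m\le b$, then*
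$$\mathsf{regret}_T\ge\frac{\ell}{128}\sqrt{nmT}.$$

**Proof.** Put
$$q=\Big\lfloor\frac{T}{2nm}\Big\rfloor,\qquad h=\lceil\sqrt q\,\rceil,\qquad r_j=\frac{\kappa^{-j}}8,\qquad\mathcal Z=\{\tfrac14,\tfrac34\}^n.$$
The hypotheses give $q\ge b^2$, $q\ge T/(4nm)$, and $r_j\ge1/b$ for $j\le m$. Let $\chi(y)$ be $y-\frac12$ clipped to $[-\frac18,\frac18]$. The balls $B(z,r_0)$ with $z\in\mathcal Z$ are disjoint, and each function $\chi(x_i)$ equals $\frac18$ or $-\frac18$ throughout each of them.

There are $m$ phases of $2nq$ rounds. At the start of phase $j$, we maintain two properties:

- every cost used so far is constant on each ball $B(z,r_{j-1})$;
- all $z\in\mathcal Z$ have the same cumulative cost $A_j$, with $A_1=0$.

*Noise.* Each coordinate $i$ gets a block of $q$ rounds. In this block, use $f_t(x)=\xi_t\chi(x_i)$ until the sum of the block's signs reaches $\pm h$, and use zero afterwards.

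Let $S_i$ be the final sum and let $\alpha=\Pr(|S_i|=h)$. Then $\mathbb ES_i^2\ge\alpha q$. By optional stopping, $\mathbb ES_i^2$ is also the expected number of signs used, which is at least $(1-\alpha)q$. So $\mathbb ES_i^2\ge q/2$, and $\mathbb E|S_i|\ge q/(2h)\ge\sqrt q/4$. For $\Gamma=\frac18\sum_i|S_i|$, we obtain
$$\mathbb E\Gamma\ge n\sqrt q/32,\qquad\Gamma\le n\sqrt q/4.$$
The cumulative cost on $B(z,r_{j-1})$ is now $A_j-\Gamma+g_z$, where $0\le g_z\le2\Gamma$. Some $z^*\in\mathcal Z$ has $g_{z^*}=0$.

*Catch-up.* Let $\varepsilon_z=g_z/(nq)$, so that $\varepsilon_z\le1/(2\sqrt q)\le r_j$. For $nq$ rounds, use the 1-Lipschitz cost
$$f_t(x)=-\max_{z\in\mathcal Z}\big(\varepsilon_z-\operatorname{dist}(x,B(z,r_j))\big)_+.$$
This restores both properties, with $A_{j+1}=A_j-\Gamma$.

Let $\mathcal A$ be the set of children on which this cost is not identically zero. Each lies in a ball $B(z,3r_j)\subset B(z,r_{j-1})$ with $g_z>0$. Let $\mathcal B$ be the set of children contained in $B(z^*,r_{j-1})$. They cover $B(z^*,r_{j-1}-r_j)$. Consequently,
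$$\operatorname{vol}(\mathcal A)\le(12r_j)^n,\qquad\operatorname{vol}(\mathcal B)\ge\big(2(\kappa-1)r_j\big)^n\ge\Lambda(48r_j)^n.$$

Before every catch-up round, each child in $\mathcal B$ has cumulative cost exactly $A_j-\Gamma$. A child in $\mathcal A$ near $z$ has cumulative cost at least $A_j-\Gamma+\varepsilon_z$, which is strictly larger. The inversion bound gives
$$p_t(\mathcal A)\le\Lambda\,\frac{\operatorname{vol}(\mathcal A)}{\operatorname{vol}(\mathcal B)}\le\frac14.$$
By (2), the player's total cost during the catch-up is at least $-\frac14\cdot2\Gamma=-\Gamma/2$.

Over the whole phase, each point of $\mathcal Z$ pays $-\Gamma$, and the noise costs the player zero on average. The $m$ phases therefore give expected regret at least
$$m\,\mathbb E\Gamma/2\ge mn\sqrt q/64\ge\sqrt{nmT}/128.\qquad∎$$

### 4.3 Exponential Nodes with Arbitrary Priors and Learning Rates

A non-uniform prior can have any inversion ratio, so we need a different argument. We build three wells, two of which have tiny prior mass. The player loses in every round in which it neglects a well. To weight all three, it needs a large learning rate. Random signs then unbalance the two small wells quickly, and changing the learning rate cannot repair this.

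**Lemma 4.3.** *There are absolute constants $b_*$ and $c>0$ with the following property. Let $v$ be an exponential node of side $\ell$ whose children have side at most $\ell/b$, where $b_*\le b\le\lambda_0^{1/4}$. Then*
$$\mathsf{regret}_T\ge c\,\ell\sqrt{nT\ln b}.$$

**Proof.** Put
$$r=10^{-5},\qquad H=\tfrac n2\ln b,\qquad\Delta=r\sqrt{HT}.$$
Choose $b_*$ large enough that, for all $n\ge1$ and $b\ge b_*$,
$$1/b\le r,\qquad H\ge1604,\qquad 7(48/b)^n\le e^{-H}/12.$$
Since $T\ge nb^4$, we also have $H\le T/b^2$, and hence $\Delta\le T/(2b)$.

*Step 1: the wells.* Let $U$ be the set of children contained in $[\frac14,\frac34]^n$. If $\pi(U)=0$, repeat the cost $-(\frac18-\|x-\frac12\mathbf 1\|)_+$. This gives regret $T/8$, which is enough. So assume $\pi(U)>0$.

Draw $y_1$ uniformly from $[\frac38,\frac7{16}]^n$ and $y_2$ uniformly from $[\frac9{16},\frac58]^n$. Let $V$ be the set of children meeting $B(y_1,5r)\cup B(y_2,5r)$. Let $V^\circ$ be the set of those meeting $B(y_1,1/b)\cup B(y_2,1/b)$. Then $V^\circ\subseteq V\subseteq U$.

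A fixed child meets $B(y_i,\rho)$ with probability at most $(16(2\rho+1/b))^n$. Apply Markov's inequality, with factor 3, to both $\pi(V)$ and $\pi(V^\circ)$. We can then fix $y_1,y_2$ such that
$$\pi(V)\le6(176r)^n\pi(U)\le\pi(U)/13,\qquad\pi(V^\circ)\le6(48/b)^n\pi(U).$$
Let $G_*=U\setminus V$. Multiplying $\pi$ by a constant does not change $p_t$, so we may assume
$$\pi(G_*)=1,\qquad\pi(V)\le1/12,\qquad\pi(V^\circ)\le e^{-H}/12.\tag{3}$$

The wells are $W_1=\{y_1\}$, $W_2=\{y_2\}$, and the union $W_0$ of the cubes in $G_*$. They are at distance at least $5r$ from one another. Let $G_i$ be the set of children at distance less than $r$ from $W_i$. Each cube in $G_i$ lies within $2r$ of $W_i$ and at least $3r$ from the other wells. Also $G_*\subseteq G_0$ and $G_1\cup G_2\subseteq V$.

*Step 2: the adversary.* Define
$$g_i(x)=-(r-\operatorname{dist}(x,W_i))_+\quad(i=0,1,2),$$
$$\psi=\psi_1-\psi_2,\qquad\psi_i(x)=\min\{r,(3r-\|x-y_i\|)_+\}.$$
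The functions $g_0+g_1+g_2$ and $\psi$ are 1-Lipschitz, since their terms are 1-Lipschitz with disjoint supports. On the cubes of $G_0,G_1,G_2$, the function $\psi$ equals $0,r,-r$, respectively.

The first $\lceil T/2\rceil$ rounds have cost $g_0+g_1+g_2$. Before each later round, the adversary checks whether the cumulative costs of two wells differ by more than $\Delta$. If so, it *stops* and uses zero from then on. Otherwise there are two cases.

- The round is *balanced* if $p_t(G_i)\ge1/6$ for $i=0,1,2$. The cost is then $\xi\psi$, where $\xi$ is the next unused term of an i.i.d. sequence of uniform signs.
- Otherwise the round is *unbalanced*. The cost is $g_i$ for some $i$ with $p_t(G_i)<1/6$.

Every cost is constant on each well. Compare the player with the average of the three wells. The player does no better in the first half, and both have mean cost zero in a balanced round. In an unbalanced round, the wells average $-r/3$, while the player pays at least $-r/6$ by (2). If the adversary stops, the best well beats the average by at least $\Delta/3$.

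Let $M$ be the number of unbalanced rounds. The expected regret is therefore at least
$$\mathbb E\Big[\frac{rM}6+\frac\Delta3\,\mathbf 1_{\rm stop}\Big].\tag{4}$$

*Step 3: balance requires a large learning rate.* Consider a balanced round $t$, and put $Y(u)=C_{t-1}(u)-F_{t-1}(W_0)$. In each round, a child in $G_i$ pays at least as much as $W_i$. Hence $Y=0$ on $G_*$, $Y\ge0$ on $G_0$, and $Y\ge-\Delta$ on $G_1$.

A child in $G_1\setminus V^\circ$ paid at least $1/b$ more than $W_1$ in each round of the first half. For such a child, $Y\ge T/(2b)-\Delta\ge0$.

The normalizer $\sum_u\pi(u)e^{-\eta_tY(u)}$ is at least $\pi(G_*)=1$. By (3),
$$\tfrac16\le p_t(G_1)\le\tfrac1{12}+\tfrac1{12}e^{\eta_t\Delta-H}.$$
So $\eta_t\ge H/\Delta$. In particular $\eta_t>0$, and we can write
$$p_t(u)=\pi(u)e^{\eta_t(a-Y(u))}\qquad\text{with }a\le0.$$

*Step 4: comparing two balanced rounds.* Take any two balanced rounds, and let $d$ be the number of unbalanced rounds between them. Let $\sigma$ be the absolute value of the sum of the signs used from the earlier round up to, but excluding, the later one. We claim that
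$$\sigma\le2d+5\sqrt{T/H}.\tag{5}$$

Denote their data by $(p,\eta,a,Y)$ and $(p',\eta',a',Y')$, labeled so that $\eta\ge\eta'$. Either round may be the earlier one. An unbalanced round changes each $Y(u)$ by at most $r$. A balanced round changes $Y$ by exactly $0,r\xi,-r\xi$ on $G_0,G_1,G_2$. Thus, for some $i\in\{1,2\}$,
$$Y'\le Y+rd\ \text{ on }G_0,\qquad Y'\ge Y+r\sigma-rd\ \text{ on }G_i.$$

On $G_0$ we have $a'-Y'\le0$, so
$$1\ge p'(G_0)\ge\sum_{u\in G_0}\pi(u)e^{\eta(a'-Y'(u))}\ge\tfrac16\,e^{\eta(a'-a-rd)}.$$
On $G_i$, use the inequality $e^{\eta'x}\le1+e^{\eta x}$, which holds for all real $x$. It gives
$$\tfrac16\le p'(G_i)\le\pi(G_i)+\sum_{u\in G_i}\pi(u)e^{\eta(a'-Y'(u))}\le\tfrac1{12}+e^{\eta(a'-a-r\sigma+rd)}.$$
Eliminating $a'-a$ yields $e^{\eta r(\sigma-2d)}\le72$. Step 3 gives $\eta r\ge\sqrt{H/T}$, and $\ln72<5$. This proves (5).

*Step 5: counting unbalanced rounds.* Let $q=\lceil400T/H\rceil$ and $J=\lfloor T/(4q)\rfloor$. Then $q\le401T/H$, so $J\ge1$ and
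$$J\sqrt q\ge\frac{T}{8\sqrt q}\ge\frac{\sqrt{HT}}{161}.$$
Split the first $Jq$ terms of the sign sequence into $J$ blocks of length $q$. Let $N$ count the blocks whose sum has absolute value at least $\sqrt q/2$. A block sum has second moment $q$ and fourth moment at most $3q^2$. The Paley–Zygmund inequality gives $\mathbb EN\ge3J/16$.

Suppose the adversary never stops. We show that $M\ge N\sqrt q/8$. If there are more than $Jq$ balanced rounds, apply (5) to each counted block. Since $5\sqrt{T/H}\le\sqrt q/4$, each such block forces at least $\sqrt q/8$ unbalanced rounds, and the blocks occupy disjoint time intervals. If there are at most $Jq$ balanced rounds, then
$$M\ge\lfloor T/2\rfloor-T/4\ge T/8\ge N\sqrt q/8.$$

Whether or not the adversary stops, the random variable in (4) is therefore at least
$$\frac NJ\min\Big\{\frac{rJ\sqrt q}{48},\frac\Delta3\Big\}.$$
Its expectation is at least an absolute constant times $\sqrt{HT}$. ∎

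### 4.4 Combining the Layers

We can now state the main result.

**Theorem 4.4.** *There is an absolute constant $c>0$ such that the following holds for all $k\ge1$ and $T\ge n\ge1$. If each internal node of a $k$-layer algorithm is exponential or order-preserving, then*
$$\mathsf{regret}_T\ge c\sqrt{nT\lambda_k}.$$
*Together with Theorem 3.2, the optimal regret of this class is $\Theta\big(\sqrt{nT\log^{(k)}(T/n)}\big)$.*

**Proof.** Write $\mathsf{regret}_T=R\sqrt{nT}$, so that $R\ge1/4$ by (1). Descend from the root by always taking a largest child. Let $1=\ell_0\ge\dots\ge\ell_d$ be the sides on this path, where $d\le k$. For $j<d$, put
$$\beta_j=\min\{\ell_j/\ell_{j+1},\ \lambda_0^{1/4}\}.$$
There is an absolute constant $K\ge16$ such that $\ln\beta_j\le KR^2/\ell_j^2$. For large $\beta_j$, this follows from Lemma 4.3, or from Lemma 4.2 with $\Lambda=1$ and $m=\lfloor\log_{25}(\beta_j/8)\rfloor$. For bounded $\beta_j$, it follows from $R\ge1/4$.

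Set $z_j=4KR^2/\ell_j^2\ge1$. We prove $z_j\ge\lambda_{d-j}$ by downward induction. Lemma 4.1 gives $z_d\ge\lambda_0$. Now let $j<d$. If $\beta_j=\lambda_0^{1/4}$, then $z_j\ge\ln\lambda_0$, and so $z_j\ge\lambda_1\ge\lambda_{d-j}$. Otherwise,
$$\lambda_{d-j-1}\le z_{j+1}=z_j\beta_j^2\le z_je^{z_j/2}\le e^{z_j},$$
and again $z_j\ge\lambda_{d-j}$. At the root we obtain $4KR^2\ge\lambda_d\ge\lambda_k$. ∎

The constant does not depend on $k$. Hence regret at most $R\sqrt{nT}$ requires $k\ge\log^*(T/n)-O_R(1)$.

The proofs of Lemmas 4.2 and 4.3 never use that the children are finitely many. They apply, with integrals in place of sums, to a node whose children are the individual points of its cube. The prior may then be any Borel probability measure, and order preservation refers to a Lebesgue density. The case $k=1$ thus covers the continuous exponential weighting of [2, 3].

## 5 The Trade-off Between Regret and Inversion Ratio

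Every algorithm that plays the representatives of a regular grid can be viewed as a one-layer algorithm with an unrestricted root. This includes REW itself. We now determine how large an inversion ratio it needs for a given regret.

For the upper bound, we average exponential weighting over a random prior that has one independent factor for each dyadic cube. Exponential perturbations come from Kalai and Vempala [16], and their analysis through a smoothed potential follows Abernethy et al. [17]. Truncating the perturbations controls the inversion ratio.

Put
$$\omega=\frac{n\lambda_1}{n+\ln\Lambda}.$$

**Lemma 5.1.** *For every $\Lambda\ge1$, there is a one-layer algorithm on a regular grid with inversion ratio at most $\Lambda$ and*
$$\mathsf{regret}_T\le10\sqrt{nT(1+\omega)}.$$

**Proof.** Let $J\ge1$ be the least integer with $2^J\ge\sqrt{\lambda_0}$. Let $X$ be the set of centers of the dyadic cubes of side $2^{-J}$. Then $\ln|X|\le2n\lambda_1$, and restricting the comparator to $X$ costs at most $\sqrt{nT}$.

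For $1\le j\le J$, give each dyadic cube $Q$ of side $2^{-j}$ an independent variable $Z_Q$ with density
$$\varphi_j(z)=\frac{e^{-z}}{1-e^{-2nj}},\qquad0\le z\le2nj.$$
Let $Q_j(x)$ be the cube of that side containing $x\in X$. With $s=\ln\Lambda/(4n)$, define
$$\theta(x)=s\sum_{j=1}^J2^{-j}Z_{Q_j(x)}\in[0,\ln\Lambda],\qquad\mu_F(x)\propto e^{\theta(x)-\eta F(x)}.$$
The algorithm plays $p_t=\mathbb E_Z\,\mu_{F_{t-1}}$. If $F(x)>F(y)$, then $\mu_F(x)\le\Lambda\mu_F(y)$ for every $Z$. So its inversion ratio is at most $\Lambda$.

We first bound $\mathbb E_Z\operatorname{Var}_{\mu_F}(f)$ for any fixed $F$ and any 1-Lipschitz $f$. Two points first separated at level $j$ are within distance $2^{1-j}$. Writing the variance in terms of two independent samples gives
$$\operatorname{Var}_{\mu_F}(f)\le\frac12\sum_{j=1}^J4^{1-j}\sum_{Q\text{ of level }j}\mu_F(Q)\big(1-\mu_F(Q)\big).$$
For $Q$ of level $j$, differentiation and integration by parts give
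$$s2^{-j}\,\mathbb E\big[\mu_F(Q)(1-\mu_F(Q))\big]=\mathbb E\,\frac{\partial\mu_F(Q)}{\partial Z_Q}\le\varphi_j(2nj)+\mathbb E\mu_F(Q).$$
Since $\varphi_j(2nj)\le2^{-nj}$, the right side sums to at most 2 over level $j$. For $s>0$, the expected variance is therefore at most $4/s=16n/\ln\Lambda$. It is always at most $1/4$. These two bounds imply
$$\mathbb E_Z\operatorname{Var}_{\mu_F}(f)\le\nu:=\frac{17n}{n+\ln\Lambda}.$$

Now let $\Phi(F)=-\eta^{-1}\mathbb E_Z\ln\sum_{x\in X}e^{\theta(x)-\eta F(x)}$. Its first derivative in direction $f$ is $\mathbb E_Z\sum_x\mu_F(x)f(x)$, and its second derivative is at least $-\eta\nu$. Taylor's theorem gives
$$\mathbb Ef_t(x_t)\le\Phi(F_t)-\Phi(F_{t-1})+\eta\nu/2.$$
Moreover, $\Phi(F_T)\le\min_XF_T$ and $\Phi(0)\ge-(\ln|X|+\ln\Lambda)/\eta$. Summing over $t$ and optimizing $\eta$, we get
$$\mathsf{regret}_T\le\sqrt{2T\nu(2n\lambda_1+\ln\Lambda)}+\sqrt{nT}\le10\sqrt{nT(1+\omega)}.\qquad∎$$

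**Theorem 5.2.** *For all $T\ge n\ge1$ and $\Lambda\ge1$, the optimal regret among one-layer algorithms with inversion ratio at most $\Lambda$ is, up to absolute constants,*
$$\sqrt{nT\Big(1+\frac{n\lambda_1}{n+\ln\Lambda}\Big)}.$$

**Proof.** Lemma 5.1 gives the upper bound. If $\omega<64$, the lower bound follows from (1). So assume $\omega\ge64$, and let $b=\lambda_0^{1/4}$.

If some leaf has side larger than $1/b$, Lemma 4.1 gives regret at least $\lambda_0^{1/4}\sqrt{nT}/8$. This is enough, because $\sqrt{\lambda_0}\ge\lambda_1\ge\omega$.

Otherwise, apply Lemma 4.2 at the root. Since $\ln25\le\ln\kappa\le4(n+\ln\Lambda)/n$, we may take
$$m=\Big\lfloor\frac{\ln(b/8)}{\ln\kappa}\Big\rfloor\ge\frac\omega{16}-2\ge\frac\omega{32}.\qquad∎$$

In particular, an algorithm on a grid with regret at most $R\sqrt{nT}$ has inversion ratio at least $e^{-n}(T/n)^{cn/R^2}$, for an absolute constant $c>0$. This statement makes no assumption on how the algorithm computes its probabilities.

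## 6 Discussions on Possible Extensions

Theorem 4.4 assumes that the nodes are cubes, as they are in REW. Some geometric assumption is necessary. If the root's children may be interleaved finite sets, then two exponential layers attain regret $16\sqrt{nT}$.

To see this, take $\ln\Lambda=n\lambda_1$ in Lemma 5.1, which gives regret at most $15\sqrt{nT}$. Round each $\theta(x)$ to a multiple of $\varepsilon<2^{-J-1}$, so that only finitely many priors remain. Give each prior its own copy of $X$, translated by a distinct vector of norm at most $\varepsilon$. These copies are disjoint subsets of $\mathcal K$. The root uses learning rate zero and picks each copy with the probability of its prior. The copy then runs exponential weighting with that prior.

Compared with Lemma 5.1, each exponent changes by at most $\varepsilon(1+\eta T)$ and each cost by at most $\varepsilon$, uniformly over cost sequences. A small enough $\varepsilon$ gives the claim. One exponential layer still does not suffice, by Theorem 4.4.

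We do not know whether partitions into arbitrary convex sets also need about $\log^*T$ layers when $n\ge2$. Our proofs use the fact that a cube of small volume has small diameter, which fails for long thin cells. They also do not cover nodes that combine an arbitrary prior with a privately randomized learning rate. Finally, the constants in our lower bounds are very small, so the separations between depths are asymptotic. The leading constant for each fixed depth remains open.

## 7 Conclusion

Each additional layer of recursive weighting applies one more logarithm to the excess factor in the regret. On nested cubes, no choice of prior, adaptive learning rate or order-preserving rule does better. The minimax rate therefore takes $\log^*(T/n)-O(1)$ layers. Any algorithm on a grid that reaches this rate must sometimes give polynomially more weight to a point with a worse record.

## References

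[1] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[2] O.-A. Maillard and R. Munos. Online learning in adversarial Lipschitz environments. ECML PKDD, 2010.

[3] W. Krichene, M. Balandat, C. Tomlin and A. Bayen. The Hedge algorithm on a continuum. ICML, 2015.

[4] L. Yang, C. Tan and W. S. Wong. Recursive exponential weighting for online non-convex optimization. arXiv:1709.04136, 2017.

[5] R. Kleinberg, A. Slivkins and E. Upfal. Bandits and experts in metric spaces. arXiv:1312.1277, 2013.

[6] P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. COLT, 2015.

[7] N. Cesa-Bianchi, P. Gaillard, C. Gentile and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT, 2017.

[8] N. Agarwal, A. Gonen and E. Hazan. Learning in non-convex games with an optimization oracle. COLT, 2019.

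[9] A. S. Suggala and P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. ALT, 2020.

[10] M. Charikar, C. Pabbaraju and A. Tewari. From non-convex to strongly convex: Curvature-adaptive FTPL for online optimization. arXiv:2606.02948, 2026.

[11] N. Gravin, Y. Peres and B. Sivan. Tight lower bounds for multiplicative weights algorithmic families. arXiv:1607.02834, 2016.

[12] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[13] S. de Rooij, T. van Erven, P. D. Grünwald and W. M. Koolen. Follow the leader if you can, hedge if you must. JMLR, 2014.

[14] K. Chaudhuri, Y. Freund and D. Hsu. A parameter-free hedging algorithm. NIPS, 2009.

[15] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.

[16] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.

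[17] J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. COLT, 2014.
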